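# On a Simpler Proof of the Coreset Theorem for Fair Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the main theorem of Chhaya, Dasgupta, Choudhari and Shit (2022): mixing leverage scores with stratified uniform sampling yields a coreset for Fair Regression with Statistical Parity (SP) constraints. The theorem contains a uniform convergence bound for halfspaces with no $\log(1/\epsilon)$ factor, which is usually proved with packing bounds and chaining. We use neither. We square a polynomial and then halve its degree by interpolation, which shows that the relevant constant $K$ satisfies $K^2\le 900^mK$. One symmetrization lemma then gives both the cost and the fairness guarantees. The constraints are preserved at every real threshold, so no discretization is needed.

## 1 INTRODUCTION

Fairness constraints can make regression much more expensive to solve. A coreset reduces this expense by replacing the data with a small weighted subset. SP constraints depend on the data, so the subset must approximately preserve the feasible region as well as the cost. Chhaya et al. (2022) formalized this requirement. Their main theorem (Theorem 4 there) states that, for $n$ points in $d$ dimensions split into $\ell$ groups, independent sampling gives such a coreset of expected size

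$$O\Big(\frac{d\log d}{\epsilon^2}+\frac{\ell}{\epsilon^2}\Big(d\log\frac2\eta+\log\frac{\ell}{\eta\delta}\Big)\Big).\tag{1}$$

Here $\epsilon$ is the error, $\delta$ is the failure probability and $\eta$ is the step of a grid of thresholds.

The difficulty is to pass from one query to all queries. The published proof takes a union bound over a net of $(2/\epsilon)^d$ queries, and as written this step is incomplete. A threshold indicator is discontinuous in the query, and the sampled weight between a query and its net point is not controlled. Moreover, (1) pays for $(2/\eta)^d$ queries rather than $(2/\epsilon)^d$. For fixed $\eta$, the theorem asserts the sharp rate $d/\epsilon^2$ for approximating all halfspaces, and a complete proof has to supply this rate. Our contributions are as follows:

1. We prove the sharp rate through a maximal inequality for polynomials (Lemmas 2 and 3). The argument counts sign patterns only once, on a set whose size does not depend on $n$ or $\epsilon$.
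2. We deduce all three guarantees of the theorem from one sampling lemma (Lemma 4). The only tail bound used is Markov's inequality. The three classical facts we need are proved in a few lines each.
3. We preserve the constraints at all real thresholds, and we allow $\eta=1$ in (1).

The published statement needs one correction. Its oversampling factor for leverage scores does not depend on $\delta$, and with such a factor a single draw cannot preserve the cost with probability $1-\delta$ for every $\delta$ (Appendix B.5). We prove the single-draw statement with the dependence on $\delta$ restored. We also obtain size (1) and probability $1-\delta$ for every $\delta$, by redrawing whenever an eigenvalue test fails. The separate clustering result of Chhaya et al. is not treated here.

To our knowledge, the squaring argument in Lemma 3 is a new route to the sharp rate. The problem definition and the sampling scheme are not ours, and the analysis of the cost is classical.

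## 2 RELATED WORK AND NOTATION

Fair regression with SP constraints was formulated by Agarwal et al. (2019). For the cost, Chhaya et al. (2022) invoke the leverage score theorem of Drineas et al. (2006). For the constraints, they use Bernstein's inequality and the net described above.

Vapnik and Chervonenkis (1971) proved uniform convergence with an extra logarithmic factor. It was removed through chaining and covering bounds (Dudley, 1978; Talagrand, 1994; Li et al., 2001), and the recent work of Alon et al. (2026) also builds on these tools. The simplest complete proof we know is that of Csikós and Mustafa (2020), which gives the stronger relative-error version. It first proves a weaker bound by induction on the accuracy and derives a packing lemma from it. It then chains through a hierarchy of packings, with an error budget for each level, and finally composes two samples. To obtain the coreset theorem, one would still have to adapt it to unequal weights and add a matrix concentration theorem. Our proof has no preliminary bound, packing lemma or hierarchy, and it handles weights directly.

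Several of our ingredients are borrowed. Lemma 4 and its use for the cost follow Rudelson (1999). Functions on a class of small VC dimension are known to have low-degree representations (Frankl and Pach, 1983; Smolensky, 1997). We also need these representations to be bounded. For this we use a random hitting set, as in Haussler and Welzl (1987), and treat near and far points separately, as in Lovett and Zhang (2015). Decoupling by a random subset appears in Bourgain and Tzafriri (1987). Bounding an operator norm by squaring is in the spirit of Cotlar (1955).

**General Notation and Background:** Logarithms are natural, $D=d+1$, and $\log d$ in (1) is read as $\log D$. For a matrix, $\|\cdot\|$ is the spectral norm. The all-ones vector is $\mathbf 1$, and $\sigma$ is uniform on $\{\pm1\}^n$ and independent of everything else. Products of vectors, such as $\sigma h$, are coordinatewise.

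**Polynomials:** For $S\subseteq[n]$ write $v_S=\prod_{i\in S}v_i$. Every real function on $\{\pm1\}^n$ has a unique expansion $P(v)=\sum_S\beta_Sv_S$. Its degree is the largest $|S|$ with $\beta_S\ne0$, and the degree of a product is at most the sum of the degrees. The monomials are orthonormal, which gives Parseval's identity $\mathbb E P(\sigma)^2=\sum_S\beta_S^2$. Complete proofs of all statements appear in the appendix.

## 3 FAIR REGRESSION WITH SP CONSTRAINTS

The data consist of a matrix $\mathbf A\in\mathbb R^{n\times d}$ with rows $\mathbf a_i$, targets $\mathbf b\in[0,1]^n$ and slacks $\zeta_1,\dots,\zeta_\ell$. The indices are partitioned into nonempty groups $I_1,\dots,I_\ell$, and $\mathbf A_k$ consists of the rows in $I_k$. All input rows have weight 1.

For a weighted set of rows, $\mathcal F_{\mathbf x,z}(\cdot)$ is the fraction of its weight lying on rows with $\mathbf a_i^T\mathbf x>z$. We set it to 0 for the empty set. Let $Q=\{\mathbf x:\mathbf{Ax}\in[0,1]^n\}$ and fix a set of thresholds $\mathbf Z\subseteq\mathbb R$. The problem is to minimize $\|\mathbf{Ax}-\mathbf b\|_2^2$ over $\mathbf x\in Q$ subject to

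$$|\mathcal F_{\mathbf x,z}(\mathbf A_k)-\mathcal F_{\mathbf x,z}(\mathbf A)|\le\zeta_k\qquad\text{for all }k\in[\ell],\ z\in\mathbf Z.$$

The theorem of Chhaya et al. takes $\mathbf Z=\{\eta,2\eta,\dots,1\}$. We allow any $\mathbf Z$, including $[0,1]$.

### 3.1 Coreset for Fair Regression with SP Constraints

Let $\tilde{\mathbf w}\in\mathbb R^n_{\ge0}$ be a vector of weights. Let $\mathbf C$ be the weighted set of rows with $\tilde w_i>0$, and let $\mathbf C_k$ be its part in group $k$.

**Definition 1** (Chhaya et al., 2022). *The set $\mathbf C$, with slacks $\{\zeta'_k\}$, is an $\epsilon$-coreset if the following hold.*

1. *For every $\mathbf x\in\mathbb R^d$, $\ \sum_i\tilde w_i(\mathbf a_i^T\mathbf x-b_i)^2\in(1\pm\epsilon)\|\mathbf{Ax}-\mathbf b\|_2^2$.*
2. *A query feasible for $\mathbf C$ with slacks $\zeta'_k$ is feasible for $\mathbf A$ with slacks $\zeta_k+O(\epsilon)$.*
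3. *A query feasible for $\mathbf A$ with slacks $\zeta_k$ is feasible for $\mathbf C$ with slacks $\zeta'_k$.*

### 3.2 Coreset Construction Algorithm

Let the columns of $\mathbf U$ be an orthonormal basis of the column space of $[\mathbf A,-\mathbf b]$, and let $\mathbf u_i$ be its rows. Then $\sum_i\mathbf u_i\mathbf u_i^T=\mathbf{Id}$ and $\sum_i\|\mathbf u_i\|_2^2\le D$.

> **Algorithm 1: Coreset for Fair Regression** (Chhaya et al., 2022)
>
> **In:** the data, parameters $\epsilon,\delta,\delta_0\in(0,1)$ and $\eta\in(0,1]$
>
> **Out:** weights $\tilde{\mathbf w}$
>
> 1. Set $r_1=\frac{900}{\epsilon^2}\log\frac{2D}{\delta_0}$, $\ r_2=\frac{1+\epsilon}{\epsilon^2}$ and $\tau=d\log\frac2\eta+\log\frac{\ell}{\eta\delta}$.
> 2. For $i\in I_k$, set $t_i=\tau/|I_k|$ and $p_i=\min(r_1\|\mathbf u_i\|_2^2+r_2t_i,\,1)$.
> 3. Independently for each $i$, set $\tilde w_i=1/p_i$ with probability $p_i$, and $\tilde w_i=0$ otherwise.

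The values $r_2$ and $t_i$ are exactly those of Chhaya et al. Their proof takes $r_1=O(\epsilon^{-2}\log d)$ and obtains the cost guarantee with constant probability, which corresponds to constant $\delta_0$.

The *checked version* of the algorithm takes $\delta_0=1/2$ and repeats step 3 until

$$\Big\|\sum_i\tilde w_i\mathbf u_i\mathbf u_i^T-\mathbf{Id}\Big\|\le\epsilon.\tag{2}$$

#### 3.2.1 Analysis of Algorithm

A pair $(\mathbf x,z)\in\mathbb R^D$ defines a sign pattern $h\in\{\pm1\}^n$, where $h_i=1$ exactly when $\mathbf a_i^T\mathbf x>z$. Let $H$ be the set of all these patterns, and note that $\mathbf 1\in H$. The first lemma says that on $H$, degree $2m$ can be reduced to degree $m$.

**Lemma 2.** *Let $m\ge40D$ be even, and let $S\subseteq[n]$ with $|S|\le2m$. There is a polynomial $f_S$ of degree at most $m$ in the variables $(v_i)_{i\in S}$ such that $f_S(h)=h_S$ for all $h\in H$, and $|f_S|\le5^m$ on the whole cube.*

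The next lemma is the heart of the proof. A union bound would give it with the factor $|H|$, which grows with $n$.

**Lemma 3.** *Let $m\ge40D$ be even. Every polynomial $P$ of degree at most $m$ satisfies*

$$\mathbb E\max_{h\in H}P(\sigma h)^2\le900^m\,\mathbb EP(\sigma)^2.$$

The proof applies Lemma 2 to the monomials of $P^2$. This brings the degree back to $m$, so the square of the best constant is bounded by a multiple of the constant itself.

The last lemma turns a bound for random signs into a bound for the sample.

**Lemma 4.** *Let $N$ be a seminorm on $\mathbb R^n$ with $N(\mathbf 1)\le1$, let $m\ge1$ be an integer, and let $0<\gamma\le1/3$. Suppose that every possible value of $\tilde{\mathbf w}$ satisfies*

$$\mathbb E_\sigma N(\sigma\tilde{\mathbf w})^{2m}\le\big(\gamma^2N(\tilde{\mathbf w})\big)^m.$$

*Then $N(\tilde{\mathbf w}-\mathbf 1)\le9\gamma$ with probability at least $1-9^{-m}$.*

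Applying Lemma 4 once to the cost and once to each group gives the main theorem.

**Theorem 5.** *Let $\theta=4320/\sqrt{r_2}=O(\epsilon)$ and $\zeta'_k=\zeta_k+2\theta$.*

*(a) The output of Algorithm 1 satisfies condition 1 of Definition 1 with probability at least $1-\delta_0$. With probability at least $1-\delta/2$ it satisfies conditions 2 and 3, with slacks $\zeta_k+4\theta$ in condition 2. Its expected size is at most $r_1D+r_2\ell\tau$.*

*(b) The checked version returns an $\epsilon$-coreset with probability at least $1-\delta$. It makes at most two draws in expectation, and its expected size is (1).*

With $\delta_0=\delta/2$, part (a) gives a coreset from a single draw with probability $1-\delta$. Its expected size is (1) whenever $\delta\ge D^{-O(1)}$, and in particular for every constant $\delta$.

We have not optimized the constants, which are large. The proof gives the error $\theta=4320/\sqrt{r_2}$ for every $r_2>0$. Multiplying $r_2$ by an absolute constant therefore makes $\theta\le\epsilon$, which also recovers the explicit error $2\epsilon/(1-\epsilon)$ in Lemma 3 of Chhaya et al.

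## 4 CONCLUSION

We proved the coreset theorem for fair regression from first principles, replacing chaining by one interpolation and one squaring step. The only property of halfspaces used in Lemmas 2 and 3 is the count in Fact 6. By the Sauer–Shelah lemma, the same count holds for every class of VC dimension at most $D$, so both lemmas hold for all such classes. It would be interesting to know whether the method also gives the optimal relative-error bounds.

## A APPENDIX

We use three classical facts, and include their known proofs for completeness.

**Fact 6** (Schläfli's count). *If $|S|\le s$ and $s\ge D$, then $H$ has at most $\sum_{j\le D}\binom sj\le(es/D)^D$ distinct restrictions to $S$.*

*Proof.* Raising $z$ slightly removes all ties $\mathbf a_i^T\mathbf x=z$ without changing the pattern. So it suffices to bound the largest number $R(s,D)$ of open cells cut out by $s$ hyperplanes in $\mathbb R^D$. The last hyperplane splits at most as many cells as the others cut out on it. Hence $R(s,D)\le R(s-1,D)+R(s-1,D-1)$, with $R(0,D)=R(s,0)=1$, and induction gives the binomial sum. Finally, $(D/s)^D\sum_{j\le D}\binom sj\le(1+D/s)^s\le e^D$. □

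**Fact 7** (Bonami, 1970; proof as in O'Donnell, 2014). *If $P$ has degree at most $m$, then $\mathbb EP(\sigma)^4\le9^m(\mathbb EP(\sigma)^2)^2$.*

*Proof.* We use induction on $n$, constant polynomials being trivial. Write $P=P_0+v_nP_1$, where $P_0,P_1$ do not involve $v_n$ and $\deg P_1\le m-1$. Put $a=\mathbb EP_0^2$ and $b=\mathbb EP_1^2$, so that $\mathbb EP^2=a+b$. Cauchy–Schwarz and the induction hypothesis give

$$\mathbb EP^4=\mathbb EP_0^4+6\,\mathbb EP_0^2P_1^2+\mathbb EP_1^4\le9^m(a^2+2ab+b^2).\qquad\square$$

**Fact 8** (matrix Khintchine inequality; proof as in Tropp, 2015). *For real symmetric $s\times s$ matrices $\mathbf B_i$ and an integer $m\ge1$,*

$$\mathbb E\Big\|\sum_i\sigma_i\mathbf B_i\Big\|^{2m}\le s\Big(2m\Big\|\sum_i\mathbf B_i^2\Big\|\Big)^m.$$

*Proof.* Let $\mathbf Y=\sum_i\sigma_i\mathbf B_i$. Fix $i$, and let $\mathbf Y_\pm$ be $\mathbf Y$ with $\sigma_i$ set to $\pm1$, so that $\mathbf Y_+-\mathbf Y_-=2\mathbf B_i$. For an integer $j\ge1$ and reals $a,b$, the trapezoid bound for the convex function $t^{2j-2}$ gives

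$$(a-b)(a^{2j-1}-b^{2j-1})\le\tfrac{2j-1}2(a-b)^2(a^{2j-2}+b^{2j-2}).$$

Let $(a,\mathbf e)$ and $(b,\mathbf f)$ run over the eigenpairs in orthonormal eigenbases of $\mathbf Y_+$ and $\mathbf Y_-$. Multiply the inequality by $(\mathbf e^T\mathbf f)^2$ and sum. Since $(a-b)\mathbf e^T\mathbf f=2\mathbf e^T\mathbf B_i\mathbf f$, we obtain

$$\operatorname{tr}\mathbf B_i(\mathbf Y_+^{2j-1}-\mathbf Y_-^{2j-1})\le(2j-1)\operatorname{tr}\mathbf B_i^2(\mathbf Y_+^{2j-2}+\mathbf Y_-^{2j-2}).$$

Thus $\mathbb E\operatorname{tr}\sigma_i\mathbf B_i\mathbf Y^{2j-1}\le(2j-1)\,\mathbb E\operatorname{tr}\mathbf B_i^2\mathbf Y^{2j-2}$. Summing over $i$ and using $\mathbf Y^{2j-2}\succeq0$ gives

$$\mathbb E\operatorname{tr}\mathbf Y^{2j}\le(2j-1)\Big\|\sum_i\mathbf B_i^2\Big\|\,\mathbb E\operatorname{tr}\mathbf Y^{2j-2}.$$

Iterate from $\operatorname{tr}\mathbf Y^0=s$, and use $\|\mathbf Y\|^{2m}\le\operatorname{tr}\mathbf Y^{2m}$. □

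## B PROOFS FOR FAIR REGRESSION WITH STATISTICAL PARITY

### B.1 Proof of Lemma 2

*Proof.* Take $f_\emptyset=1$, and assume $S\neq\emptyset$. Let $V\subseteq\{\pm1\}^S$ be the set of restrictions of $H$, and let $\rho$ be the Hamming distance on the coordinates in $S$. Since $2eu<(4/3)^{u/2}$ for $u\ge40$, Fact 6 gives

$$|V|\le(2em/D)^D<(4/3)^{m/2}.$$

Fix $y\in V$, and draw $m/2$ indices independently and uniformly from $S$. A point at distance more than $m/2$ from $y$ agrees with $y$ at all these indices with probability at most $(3/4)^{m/2}$. By the union bound, there is a set $L\subseteq S$ with $|L|\le m/2$ on which every such point of $V$ differs somewhere from $y$. Define

$$\phi_y(v)=\prod_{i\in L}\frac{1+y_iv_i}2\ \prod_{j=1}^{m/2}\Big(1-\frac{\rho(v,y)}j\Big).$$

As $\rho(v,y)=\sum_{i\in S}(1-y_iv_i)/2$ has degree one, $\phi_y$ has degree at most $m$. The first product vanishes at the points of $V$ farther than $m/2$ from $y$. The second vanishes at distances $1,\dots,m/2$. So $\phi_y(y)=1$, and $\phi_y$ vanishes on the rest of $V$.

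For $\rho\ge1$ the second product equals $\pm\binom{\rho-1}{m/2}$. Since $\rho\le 2m$, we have $|\phi_y|\le4^m$ on the cube. Therefore $f_S=\sum_{y\in V}y_S\phi_y$ has the required values on $H$, and $|f_S|\le(4/3)^{m/2}4^m\le5^m$. □

### B.2 Proof of Lemma 3

*Proof.* Let $K$ be the supremum of $\mathbb E\max_{h\in H}P(\sigma h)^2$ over all $P$ of degree at most $m$ with $\mathbb EP(\sigma)^2=1$. Each $\sigma h$ is uniform on the cube, so $K\le|H|$ is finite.

Fix such a $P$ and expand

$$P(v)^2=\sum_{|S|\le2m}\beta_Sv_S,\qquad f_S(v)=\sum_{R\subseteq S}c_{S,R}\,v_R.$$

By Parseval's identity, Fact 7 gives $\sum_S\beta_S^2\le9^m$, and Lemma 2 gives $\sum_Rc_{S,R}^2\le25^m$. Also $c_{S,R}=0$ when $|R|>m$.

Let $T$ be a uniformly random subset of $[n]$, and define the random polynomial

$$G(v)=\sum_S2^{|S|}\beta_S\,c_{S,S\cap T}\ \sigma_{S\setminus T}\ v_{S\cap T}.$$

The set $S\cap T$ is uniform among the subsets of $S$. So for every $\sigma$ and every $h\in H$,

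$$\mathbb E_T\,G(\sigma h)=\sum_S\beta_S\sigma_Sf_S(h)=\sum_S\beta_S\sigma_Sh_S=P(\sigma h)^2.$$

Once $T$ and $(\sigma_i)_{i\notin T}$ are fixed, $G$ is a fixed polynomial of degree at most $m$ in the variables indexed by $T$, whose signs are still uniform. The definition of $K$ therefore applies to $G$ conditionally. Using Jensen's inequality first, we get

$$\Big(\mathbb E\max_{h\in H}P(\sigma h)^2\Big)^2\le\mathbb E\max_{h\in H}G(\sigma h)^2\le K\,\mathbb EG(\sigma)^2.$$

Now $G(\sigma)=\sum_S2^{|S|}\beta_Sc_{S,S\cap T}\,\sigma_S$. Parseval's identity and averaging over $T$ give

$$\mathbb EG(\sigma)^2=\sum_S2^{|S|}\beta_S^2\sum_{R\subseteq S}c_{S,R}^2\le4^m\cdot9^m\cdot25^m=900^m.$$

Taking the supremum over $P$ yields $K^2\le900^mK$, and so $K\le900^m$. □

### B.3 Proof of Lemma 4

*Proof.* Write $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$, and let $\mu=\|N(\tilde{\mathbf w}-\mathbf 1)\|_{L_{2m}}$, which is finite. Let $\mathbf w'$ be an independent copy of $\tilde{\mathbf w}$. It has mean $\mathbf 1$, and the coordinates of $\tilde{\mathbf w}-\mathbf w'$ are independent and symmetric. Jensen's inequality and the triangle inequality give

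$$\mu\le\|N(\tilde{\mathbf w}-\mathbf w')\|_{L_{2m}}=\|N(\sigma(\tilde{\mathbf w}-\mathbf w'))\|_{L_{2m}}\le2\|N(\sigma\tilde{\mathbf w})\|_{L_{2m}}.$$

By the hypothesis and the bound $N(\tilde{\mathbf w})\le1+N(\tilde{\mathbf w}-\mathbf 1)$,

$$\mu\le2\gamma\,\|N(\tilde{\mathbf w})\|_{L_m}^{1/2}\le2\gamma\sqrt{1+\mu}\le2\gamma+\gamma\mu.$$

Hence $\mu\le3\gamma$. Markov's inequality gives $\Pr(N(\tilde{\mathbf w}-\mathbf 1)>9\gamma)\le3^{-2m}$. □

### B.4 Proof of Theorem 5

*Proof.* The expected size of one draw is $\sum_ip_i\le r_1D+r_2\ell\tau$. Let $J=\{i:p_i<1\}$. Rows outside $J$ have $\tilde w_i=1$ and cause no error. For $i\in J\cap I_k$, the definition of $p_i$ gives

$$\tilde w_i\|\mathbf u_i\|_2^2\le\frac1{r_1},\qquad\frac{\tilde w_i}{|I_k|}\le\frac1{r_2\tau}.\tag{3}$$

**Cost.** Take $N(v)=\|\sum_{i\in J}v_i\mathbf u_i\mathbf u_i^T\|$, so that $N(\mathbf 1)\le1$. Take $m=\lceil\log(2D/\delta_0)\rceil\le2\log(2D/\delta_0)$. By (3), the matrices $\mathbf B_i=\tilde w_i\mathbf u_i\mathbf u_i^T$ with $i\in J$ satisfy $\mathbf B_i^2\preceq\mathbf B_i/r_1$. Fact 8 and $D\le e^m$ give

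$$\mathbb E_\sigma N(\sigma\tilde{\mathbf w})^{2m}\le\Big(\frac{2em}{r_1}N(\tilde{\mathbf w})\Big)^m\le\Big(\frac{\epsilon^2}{81}N(\tilde{\mathbf w})\Big)^m.$$

By Lemma 4 with $\gamma=\epsilon/9$, inequality (2) fails with probability at most $9^{-m}\le\delta_0$.

For any $\mathbf x$, write $\mathbf{Ax}-\mathbf b=\mathbf{Uy}$. The full cost is $\|\mathbf y\|_2^2$ and the sampled cost is $\mathbf y^T(\sum_i\tilde w_i\mathbf u_i\mathbf u_i^T)\mathbf y$. So (2) implies condition 1.

**Constraints.** If $\theta\ge1$, conditions 2 and 3 are trivial, so assume $\theta<1$. Since $\tau\ge d\log2+\log(\ell/\delta)$, there is an even integer $m\in[120\tau,128\tau]$. It satisfies $m\ge40D$ and $9^{-m}\le\delta/(2\ell)$. For group $k$, take

$$N(v)=\frac1{|I_k|}\max_{h\in H}\Big|\sum_{i\in J\cap I_k}v_ih_i\Big|,$$

so that $N(\mathbf 1)\le1$. Fix $\tilde{\mathbf w}$ and put $\lambda_i=\tilde w_i/|I_k|$ for $i\in J\cap I_k$. Since $\mathbf 1\in H$, we have $\sum_i\lambda_i=N(\tilde{\mathbf w})$, and so (3) gives $\sum_i\lambda_i^2\le N(\tilde{\mathbf w})/(r_2\tau)$. Apply Lemma 3 to $P(v)=(\sum_i\lambda_iv_i)^m$, and then Fact 8 with $s=1$:

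$$\mathbb E_\sigma N(\sigma\tilde{\mathbf w})^{2m}\le900^m\Big(2m\sum_i\lambda_i^2\Big)^m\le\Big(\frac{480^2}{r_2}N(\tilde{\mathbf w})\Big)^m.$$

Lemma 4 applies with $\gamma=480/\sqrt{r_2}=\theta/9$. By a union bound over the groups, with probability at least $1-\delta/2$,

$$\Big|\sum_{i\in I}(\tilde w_i-1)h_i\Big|\le\theta|I|\qquad\text{for all }h\in H\tag{4}$$

holds for each of $I=I_1,\dots,I_\ell$. Adding these inequalities gives (4) for $I=[n]$ as well.

Fix one of these sets $I$, and let $W=\sum_{i\in I}\tilde w_i$. Taking $h=\mathbf 1$ in (4) gives $\big|W-|I|\big|\le\theta|I|$, so $W>0$. Now let $h$ be the pattern of $(\mathbf x,z)$. Let $\tilde\alpha,\alpha\in[-1,1]$ be its weighted and unweighted averages over $I$. Then

$$|I|\,|\tilde\alpha-\alpha|\le\big||I|-W\big|\,|\tilde\alpha|+\big|W\tilde\alpha-|I|\alpha\big|\le2\theta|I|.$$

The corresponding values of $\mathcal F_{\mathbf x,z}$ are $(1+\tilde\alpha)/2$ and $(1+\alpha)/2$, which differ by at most $\theta$. Hence, for all $k$, $\mathbf x$ and $z$,

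$$\Big|\big(\mathcal F_{\mathbf x,z}(\mathbf C_k)-\mathcal F_{\mathbf x,z}(\mathbf C)\big)-\big(\mathcal F_{\mathbf x,z}(\mathbf A_k)-\mathcal F_{\mathbf x,z}(\mathbf A)\big)\Big|\le2\theta.$$

So slack $\zeta_k$ on $\mathbf A$ implies slack $\zeta_k+2\theta$ on $\mathbf C$, and slack $\zeta_k+2\theta$ on $\mathbf C$ implies slack $\zeta_k+4\theta$ on $\mathbf A$. These are conditions 3 and 2, which proves (a).

**Checked version.** Its output is distributed as one draw conditioned on (2), an event of probability at least $1/2$. So condition 1 always holds, and the expected number of draws is at most two. The conditioning at most doubles the expected size and the failure probability $\delta/2$ of conditions 2 and 3. With $\delta_0=1/2$, the bound $2(r_1D+r_2\ell\tau)$ is (1). This proves (b). □

### B.5 Lower Bound on the Failure Probability of a Single Draw

Fix any $r_1>0$ and let $s=\lceil4r_1\rceil$. Take $d=2$, one group and $\mathbf b=\mathbf 0$. Let $s$ rows of $\mathbf A$ equal $(1,0)$, and let the other $n-s$ rows equal $(0,1)$.

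Each of the first $s$ rows has leverage score $1/s$. For large $n$, its sampling probability is therefore at most $1/4+r_2\tau/n\le1/2$. With probability at least $2^{-s}$, none of these rows is sampled. The query $\mathbf x=(1,0)^T$ then has sampled cost 0 and true cost $s$.

A single draw thus fails with probability at least $2^{-\lceil4r_1\rceil}$, whatever the value of $\delta$. For it to succeed with probability $1-\delta$, the factor $r_1$ must grow with $\log(1/\delta)$, as it does in Theorem 5(a) with $\delta_0=\delta/2$.
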